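\documentclass[11pt,a4paper]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\renewcommand{\P}{\mathbf{P}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\RV}{RV}

\begin{document}

\title{On a square-root barrier for the lower tail in Wicksell's
  corpuscle problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We observe $m$ independent section radii in Wicksell's problem, assuming
only that the distribution of sphere radii lies in a domain of attraction
for minima. In every codimension we determine for which $N=N_m\to\infty$
the law of the smallest of $N$ sphere radii can be estimated consistently.
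The condition $N=o(\sqrt m)$ is always necessary, even if the limit law and
the lower endpoint are known. For hyperplane sections it is sufficient in
the Gumbel domain and in the Weibull domains of index $\alpha>1$. In odd
codimension we also construct distributions from different domains of
attraction whose section distributions agree outside a short interval.
\end{abstract}

\section{Wicksell's problem and the smallest spheres}
\label{sec:problem}

Let a stationary system of spheres in $\R^n$ be cut by a plane of dimension
$k$, $1\le k\le n-1$, and put $r=n-k$ and $s=r/2$. The radius $\xi$ of the
typical sphere has distribution function $F$, where we always assume
$F(0)=0$ and $M=\E\xi^r<\infty$. The radii of the profiles seen in the
plane have distribution function $F^{(r)}$. It is convenient to square all
radii. If $G$ is the distribution function of $\xi^2$, then Wicksell's
equation \cite{W,KM} says that the squared profile radius $Y$ has density
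\begin{equation}
 \label{wick}
 g(y)=\frac sM\int (x-y)_+^{s-1}\,dG(x)\,,\quad y>0\,.
\end{equation}
Here $x_+^a$ means $x^a$ for $x>0$ and $0$ otherwise.

Drees and Reiss \cite{DR} related the upper tails of spheres and profiles,
and Takahashi and Sibuya \cite{TS} predicted the largest sphere from a
section; see \cite{Hl,Pa} for spheroids. The lower tail was treated by
K\"otzer and Molchanov \cite{KM}. They proved that if $F$ lies in a domain
of attraction for minima, then $F^{(r)}$ is attracted to a Weibull law. Its
index is $2$, unless $r=1$ and $F$ has lower endpoint $0$ and Weibull index
$\alpha<1$, in which case it is $\alpha+1$. So the limit law of the
smallest profile usually says nothing about the smallest spheres. This
leaves open how much can be learned about them by other means. Results on
estimating $F$ at a fixed point, such as the rate $(\log m/m)^{1/2}$ of
Groeneboom and Jongbloed \cite{GJ}, use smoothness and do not settle this
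question. For additive errors, the related problem of estimating an
endpoint is studied in \cite{GT}.

We answer the question under the hypotheses of \cite{KM}. The data are $m$
independent profile radii, and the target is the law
\[
 \Phi_{F,N}=1-(1-F)^N
\]
of the smallest of $N=N_m\to\infty$ sphere radii. If $m$ spheres could be
measured directly, the empirical distribution function would serve for all
$N=o(m)$, as is known from the bootstrap of extremes \cite{AF}. We show
that with profiles no method goes beyond $N=o(\sqrt m)$, and we find the
exact threshold for every $r$ and every tail in a domain of attraction
(Theorems~\ref{th:lower} and~\ref{th:upper}, Corollary~\ref{cor}).
Theorem~\ref{th:parity} describes when even complete knowledge of $F^{(r)}$
below a cut-off fails to determine the domain of attraction of $F$.

\section{Quantiles, regular variation and unfolding}
\label{sec:tools}

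Since radii are positive, the possible limit laws of their minima are the
Weibull laws $H_{2,\alpha}(x)=1-\exp(-x^\alpha)$, $x>0$, and the Gumbel law
$H_3(x)=1-\exp(-e^x)$. Let $\D(H)$ be the set of distributions $F$ as in
Section~\ref{sec:problem} that are attracted to $H$, and let $\F$ be the
union of these sets. The lower endpoint of $F$ is denoted by $\eta$. We
write $\RV_0(\rho)$ for regular variation at $0$ with index $\rho$, and
$f_1\asymp f_2$ if $f_1/f_2$ is bounded away from $0$ and $\infty$ near
$0$. Positive constants $c,C$ may depend on $F$ and $r$.

Put
\[
 Q(p)=\inf\{x:\,G(x)\ge p\}\,,\quad h(p)=Q(2p)-Q(p)\,,\quad
 \tau_p(u)=\frac{Q(pu)-Q(p)}{h(p)}\,.
\]
We use the following standard facts, see \cite[Sections~1.1 and~1.2]{dHF}
applied to $-\xi^2$. The law $G$ lies in a domain of attraction for minima
if and only if, for some $\gamma\ge0$,
\begin{equation}
 \label{erv}
 \tau_p(u)\to\tau(u):=\frac{u^\gamma-1}{2^\gamma-1}
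 \quad\text{as } p\downarrow0\,,
\end{equation}
locally uniformly in $u>0$, where $\tau(u)=\log_2u$ for $\gamma=0$. In this
case
\begin{equation}
 \label{rv}
 h\in\RV_0(\gamma)\,,\quad Q-\eta^2\in\RV_0(\gamma)\,,\quad
 \frac{h(p)}{Q(p)-\eta^2}\to2^\gamma-1\,,
\end{equation}
and, uniformly on every half-line $z\le z_0$,
\begin{equation}
 \label{loc}
 p^{-1}G\bigl(Q(p)+zh(p)\bigr)\to\sigma(z)\,.
\end{equation}
Here $\sigma$ is the inverse of $\tau$, extended by $0$ for
$z\le\tau(0+)$.

If $F\in\D(H_{2,\alpha})$ and $\eta=0$, the quantile function $\sqrt Q$ of
$F$ belongs to $\RV_0(1/\alpha)$. In the other cases it is slowly varying,
and then (\ref{erv}) holds for $Q$ exactly when it holds for $\sqrt Q$.
Hence $F\in\F$ is equivalent to (\ref{erv}), with
\[
 \gamma=\begin{cases}
  2/\alpha\,, & F\in\D(H_{2,\alpha})\,,\ \eta=0\,,\\
  1/\alpha\,, & F\in\D(H_{2,\alpha})\,,\ \eta>0\,,\\
  0\,, & F\in\D(H_3)\,.
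 \end{cases}
\]

The information that one profile carries about the $p$-quantile of $F$ will
be measured by
\begin{equation}
 \label{J}
 J_F(p)=\frac{p^2\,h(p)^{r-1}}{V(p)}\,,\qquad
 V(p)=\int_p^1\bigl(Q(v)-\eta^2\bigr)^{s-1}\,dv\,.
\end{equation}
Let $\kappa(z)=(1+|z|)^{-2}$.

\begin{lemma}
 \label{lem:J}
 Let $F\in\F$. Then $V$ is regularly varying at $0$ and
 $J_F\in\RV_0(\theta)$, where
 \[
  \theta=\max\{2+\gamma(r-1),\,1+\gamma s\}\ge2\,.
 \]
 We have $J_F(p)=O(p^2)$, and $J_F(p)\asymp p^2$ if $r=1$ and $\gamma<2$.
 For small $p$,
 \begin{equation}
  \label{Jbounds}
  J_F(p)\le Cp\,h(p)^s\,,\qquad
  \E\,\kappa\Bigl(\frac{Y-Q(p)}{h(p)}\Bigr)\le Ch(p)V(p)\,.
 \end{equation}
\end{lemma}

\begin{proof}
 If $r\ge2$ or $\gamma<2$, then $0<V(0+)<\infty$. Otherwise
 $V\in\RV_0(1-\gamma/2)$ by Karamata's theorem. Since $V$ is
 non-increasing, the assertions before (\ref{Jbounds}) follow.

 Write $h=h(p)$ and $q=Q(p)$. The first inequality in (\ref{Jbounds}) says
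 that $ph^{s-1}\le CV(p)$. If $r\ge2$ or $\gamma<2$, the left-hand side
 tends to $0$. Otherwise
 $V(p)\ge p(Q(2p)-\eta^2)^{-1/2}\ge cph^{-1/2}$ by (\ref{rv}).

 The second inequality is clear for $r\ge2$, because $g$ is then bounded.
 Let $r=1$. From (\ref{wick}) and
 $\int\kappa(z)(x-z)_+^{-1/2}dz\le C(1+|x|)^{-1/2}$ we get
 \[
  \E\,\kappa\Bigl(\frac{Y-q}{h}\Bigr)\le
  Ch\int_0^1\bigl(h+|Q(v)-q|\bigr)^{-1/2}\,dv\,.
 \]
 The integral over $v\le2p$ is at most $2ph^{-1/2}\le CV(p)$. Let $v>2p$.
 If $\gamma>0$, then $h+Q(v)-q\ge c(Q(v)-\eta^2)$ by (\ref{rv}), which
 gives the bound $CV(p)$. If $\gamma=0$, fix a small $v_0$. For $2p<v_0$ we
 have $Q(v)-q\ge h(\min\{v,v_0\}/2)$. The integral then stays bounded,
 since the slowly varying function $h(\cdot)^{-1/2}$ is integrable near
 $0$.
\end{proof}

The next lemma is the classical Abel inversion on which kernel methods of
unfolding rest, cf.\ \cite{HS}. We write $\partial^r$ for the $r$th
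derivative and put
\[
 d_r=(s-1)(s-2)\cdots(s-r)\,.
\]
This number vanishes exactly when $r$ is even.

\begin{lemma}
 \label{lem:inv}
 Let $\phi\in C^\infty(\R)$ have compact support in $[0,\infty)$. Then
 \[
  \phi^*(y)=\frac1{s\Gamma(s)^2}\int(y-x)_+^{s-1}\,\partial^r\phi(x)\,dx
 \]
 is bounded and $\E\phi^*(Y)=M^{-1}\int\phi\,dG$. To the right of the
 support of $\phi$,
 \begin{equation}
  \label{far}
  \phi^*(y)=\frac{d_r}{s\Gamma(s)^2}\int(y-x)^{-s-1}\phi(x)\,dx\,.
 \end{equation}
\end{lemma}

\begin{proof}
 Integration by parts gives (\ref{far}), and boundedness follows. The
 function $\phi^*$ vanishes on $(-\infty,0]$. The beta integral
 \begin{equation}
  \label{beta}
  \int(x-y)_+^{s-1}(y-t)_+^{s-1}\,dy
  =\frac{\Gamma(s)^2}{(r-1)!}\,(x-t)_+^{r-1}
 \end{equation}
 and Taylor's formula yield $s\int_0^x(x-y)^{s-1}\phi^*(y)\,dy=\phi(x)$.
 Now integrate with respect to $G$.
\end{proof}

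Fix a smooth function $\chi\ge0$ with support in $[0,2]$ and
$\sum_{j\in\mathbb Z}\chi(z-j)=1$. For a bandwidth $b>0$ and a bounded
interval $U$ define
\[
 I=\{j\in\mathbb Z:\,j\ge0,\ jb\in U\}\,,\quad
 c_j=\int\chi(x/b-j)\,dG(x)\,,\quad
 \bar G(x)=\sum_{j\in I,\ jb\le x}c_j\,.
\]

\begin{lemma}
 \label{lem:bias}
 Let $F\in\F$ and $\eps,K>0$. There is $A_0$ such that the following holds
 for all small $p$. If $b\le h(p)/A_0$ and $U$ contains the points
 $Q(p)\pm A_0h(p)$, then $|\bar G(x)-G(x)|\le\eps p$ for all $x\le Q(Kp)$.
\end{lemma}

\begin{proof}
 Take $A_0>\max\{1,\tau(K)\}$, so that $Q(Kp)\le Q(p)+A_0h(p)$ for small
 $p$. Put $x_0=\max\{Q(p)-A_0h(p),\eta^2\}+2b$. Since $\chi(t/b-j)\ne0$
 implies $t-2b<jb<t$, we have for $x\le Q(Kp)$
 \[
  G(x)-G(x_0)\le\bar G(x)\le G(x+2b)\,.
 \]
 By (\ref{rv}) and (\ref{loc}),
 $G(x_0)/p\le\sigma(\max\{-A_0,\tau(0+)\}+2/A_0)+o(1)$. Up to a uniform
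 $o(1)$, the ratio $(G(x+2b)-G(x))/p$ is bounded by the modulus of
 continuity of $\sigma$ on $(-\infty,\tau(K)+3]$, evaluated at $2/A_0$.
 Both bounds are small for large $A_0$.
\end{proof}

Given a number $\hat M$ and independent copies $Y_1,\dots,Y_\nu$ of $Y$,
put
\begin{equation}
 \label{Ghat}
 \hat c_j=\frac1{\nu b^s}\sum_{l=1}^\nu\chi^*(Y_l/b-j)\,,\qquad
 \hat G(x)=\hat M\sum_{j\in I,\ jb\le x}\hat c_j\,.
\end{equation}
Lemma~\ref{lem:inv} gives $\E\hat c_j=c_j/M$. For $\hat M>0$ we have
\begin{equation}
 \label{split}
 |\hat G-G|\le\hat M\sum_{j\in I}|\hat c_j-c_j/M|
 +|\hat M/M-1|\,\bar G+|\bar G-G|\,.
\end{equation}

The bandwidth has to be chosen from the data. A \emph{step} with level $p$
and \emph{frame} $(q,a)$, $a>0$, uses two independent blocks of $\nu$
observations. From the first block we compute
\[
 W=\sum_{l=1}^\nu\kappa\Bigl(\frac{Y_l-q}{a}\Bigr)\,,\quad
 \hat S=\frac{\nu^2p^2a^r}{1+W}\,,\quad
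 A=\max\bigl\{1,\hat S^{1/(2r+12)}\bigr\}\,.
\]
From the second block we compute (\ref{Ghat}) with $b=a/A$ and
$U=[q-Aa,q+Aa]$. The frame is called \emph{$p$-good} if
$|q-Q(p)|\le h(p)$ and $1/2\le a/h(p)\le2$.

\begin{lemma}
 \label{lem:step}
 Let $F\in\F$ and $\eps,K>0$. There are $\eps',C>0$ such that, for all
 small $p$ and all $\nu\ge1$, a step with a $p$-good frame and
 $|\hat M/M-1|\le\eps'$ satisfies
 \[
  \P\Bigl(\sup_{x\le Q(Kp)}|\hat G(x)-G(x)|>\eps p\Bigr)
  \le C\bigl(\nu J_F(p)\bigr)^{-1/2}\,.
 \]
\end{lemma}

\begin{proof}
 We may assume $\lambda:=\nu J_F(p)\ge1$. Put $\mu=\E\kappa((Y-q)/a)$ and
 $S=\nu p^2a^r/\mu$. As the frame is good, (\ref{Jbounds}) gives
 $S\ge c\lambda$ and $\nu pa^s\ge c\lambda$. Hence
 \begin{equation}
  \label{Sinv}
  \E\hat S^{-1}=S^{-1}+(\nu pa^s)^{-2}\le C/\lambda\,.
 \end{equation}
 Since $t^x\le1-x(1-t)$ for $t,x\in(0,1]$,
 \[
  \E\frac1{1+W}=\int_0^1\E t^W\,dt\le\int_0^1\bigl(1-\mu(1-t)\bigr)^\nu dt
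  \le\frac1{\nu\mu}\,.
 \]
 Thus $\E\hat S\le S$, and so $\E A^{r+6}\le1+S^{1/2}$.

 By Lemma~\ref{lem:inv}, $(\chi^*)^2\le C\kappa$. For $j\in I$ we therefore
 have
 \[
  \chi^*(y/b-j)^2\le C\kappa\Bigl(\frac{y-jb}{a}\Bigr)
  \le C(1+A)^2\kappa\Bigl(\frac{y-q}{a}\Bigr)\,.
 \]
 Given $W$, the variance of $\hat c_j$ is thus at most $CA^{r+2}p^2/S$. The
 set $I$ has at most $3A^2$ elements, so
 $Z=p^{-1}\sum_{j\in I}|\hat c_j-c_j/M|$ satisfies
 \begin{equation}
  \label{Z}
  \E Z^2\le C\,\E A^{r+6}/S\le C\lambda^{-1/2}\,.
 \end{equation}
 Take $A_0$ from Lemma~\ref{lem:bias} for $\eps/3$ and $K$. By
 (\ref{Sinv}), (\ref{Z}) and Markov's inequality, we have $A\ge2A_0+2$ and
 $Z\le\eps/(6M)$ outside an event of probability at most
 $C\lambda^{-1/2}$. Then Lemma~\ref{lem:bias} applies, and
 $\bar G(x)\le(K+1+\eps)p$ for $x\le Q(Kp)$. With
 $\eps'=\eps/(3(K+1+\eps))$, each of the three terms in (\ref{split}) is at
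 most $\eps p/3$.
\end{proof}

\section{Recovery of the lower tail in Wicksell's problem}
\label{sec:main}

A first attempt to improve on \cite{KM} would use the whole function
$F^{(r)}$ below some cut-off, rather than its index alone. The outcome
depends on the parity of $r$. Recall that $F\in\F$ satisfies
$F(t)=o(t^{2j})$ as $t\downarrow0$ unless $F\in\RV_0(\alpha)$ with
$\alpha\le2j$; for the Gumbel case see \cite[Lemma~2.3]{KM}.

\begin{theorem}
 \label{th:parity}
 Let $F\in\F$ and $0<t_1<t_2$.

 {\rm(a)} Let $r$ be odd and let $j\ge1$ be an integer. Suppose that
 $F(t)=o(t^{2j})$ and that $F$ has a density bounded away from zero on
 $[t_1,t_2]$. Then there is $\tilde F\in\D(H_{2,2j})$ with
 $\tilde F(t)\sim ct^{2j}$ such that $\tilde F^{(r)}(t)=F^{(r)}(t)$ for all
 $t\notin(t_1,t_2)$.

 {\rm(b)} Let $\eta<t_1$, and let $\tilde F\in\F$ satisfy
 $\tilde F^{(r)}=F^{(r)}$ on $[0,t_1]$. Suppose that $F$ and $\tilde F$
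 differ in their limit law or their lower endpoint. Then $r$ is odd and,
 for some integer $j\ge1$, one of them is asymptotic to $ct^{2j}$ while the
 other is $o(t^{2j})$.
\end{theorem}

\begin{proof}
 (a) Take a smooth $\varphi_0\ge0$, not identically zero, with compact
 support in $(t_1^2,t_2^2)$. Write
 $\mathcal M\varphi(z)=\int y^{-z}\varphi(y)\,dy$. The operator
 $\vartheta\varphi=(y\varphi)'$ multiplies $\mathcal M\varphi(z)$ by $z$.
 Hence
 \[
  \varphi=\vartheta\prod_{i=1}^{j-1}(\vartheta-s-i)\,\varphi_0
 \]
 has integral zero, and $\mathcal M\varphi(s+i)$ is zero for $1\le i<j$ and
 positive for $i\ge j$. Put
 \[
  \psi(x)=-\frac1{d_r}\int(y-x)_+^{s-1}\,\partial^r\varphi(y)\,dy\,,
  \quad x\ge0\,.
 \]
 This function is bounded and vanishes for $x\ge t_2^2$. For
 $0\le x\le t_1^2$, integration by parts gives
 \[
  \psi(x)=\int(y-x)^{-s-1}\varphi(y)\,dy
  =\sum_{i\ge j}\binom{s+i-1}{i-1}\mathcal M\varphi(s+i)\,x^{i-1}\,,
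 \]
 a series with positive coefficients. So $dG(x)+\eps\psi(x)\,dx$ is a
 positive measure for small $\eps>0$. Its normalization $\tilde G$
 satisfies $\tilde G(x)\sim cx^j$. By (\ref{beta}),
 $\int(x-y)_+^{s-1}\psi(x)\,dx$ is a multiple of $\varphi(y)$. Since
 $\int\varphi=0$, the density (\ref{wick}) for $\tilde G$ differs from $g$
 by a multiple of $\varphi$. This proves (a).

 (b) Apply Lemma~\ref{lem:inv} to both laws, with $\phi$ supported in
 $(0,t_1^2)$. The densities $g$ and $\tilde g$ agree almost everywhere on
 this interval. By (\ref{far}), $G/M-\tilde G/\tilde M$ has there the
 density
 \[
  \frac{d_r}{s\Gamma(s)^2}\int_{t_1^2}^\infty
  (y-x)^{-s-1}\bigl(g(y)-\tilde g(y)\bigr)\,dy\,,
 \]
 which is analytic for $|x|<t_1^2$. If it vanishes identically, then $F$
 and $\tilde F$ are proportional on $[0,t_1)$, and so share their endpoint
 and limit law. Therefore $d_r\ne0$, that is, $r$ is odd. After
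 interchanging the two laws if necessary,
 \[
  F(t)/M=\tilde F(t)/\tilde M+(c+o(1))\,t^{2j}
 \]
 for some $c>0$ and $j\ge1$. If $\tilde F\in\RV_0(\alpha)$ with
 $\alpha\le2j$, then also $F\in\RV_0(\alpha)$, which is excluded. Hence
 $\tilde F(t)=o(t^{2j})$, and the claim follows.
\end{proof}

We now allow any use of the sample. Fix integers $N_m\to\infty$. An
\emph{estimator} is a sequence of non-decreasing right-continuous functions
$\hat\Phi_m:[0,\infty)\to[0,1]$, where $\hat\Phi_m$ depends measurably on
$m$ independent observations from $F^{(r)}$. It is \emph{consistent at $F$}
if $\|\hat\Phi_m-\Phi_{F,N_m}\|_\infty\to0$ in probability. Observe that
the constant $1/2$ has error $1/2$.

Let $[F]$ be the set of all $\tilde F\in\F$ that have the same limit law
and lower endpoint as $F$ and satisfy $J_{\tilde F}\asymp J_F$ and
$C^{-1}F\le\tilde F\le CF$ for some $C$. The estimator in the next theorem
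may depend on $F$.

\begin{theorem}
 \label{th:lower}
 Let $F\in\F$ satisfy $\liminf_{m\to\infty}mJ_F(1/N_m)<\infty$, and let
 $0<\delta<1/2$. For every estimator there is $\tilde F\in[F]$ such that
 \[
  \limsup_{m\to\infty}\P_{\tilde F}
  \bigl(\|\hat\Phi_m-\Phi_{\tilde F,N_m}\|_\infty>\delta\bigr)>0\,.
 \]
 If the lower limit is $0$, then $\tilde F$ can be chosen so that this
 upper limit is at least $1/2$.
\end{theorem}

\begin{proof}
 We perturb the tail and bound the second moment of the likelihood ratio,
 as Hall and Welsh \cite{HW} did for direct observations. Here the
 perturbations need vanishing moments, since a change of $G$ near one point
 affects all smaller profiles.

 \emph{Step 1: smoothing and reweighting.} The quantile function
 $Q_0(p)=(\log2)^{-1}\int_{p/2}^pQ(v)\,dv/v$ lies between $Q(p/2)$ and
 $Q(p)$. It is locally absolutely continuous with derivative
 $h(p/2)/(p\log2)\in\RV_0(\gamma-1)$. So it satisfies (\ref{erv}) with the
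 same $\gamma$, and $Q_0(2p)-Q_0(p)\asymp h(p)$. It therefore belongs to a
 member of $[F]$, by which we replace $F$. From now on $Q$ is continuous
 and strictly increasing near $0$. On each compact subset of $(0,\infty)$,
 the functions $\tau_p$ are absolutely continuous with derivatives bounded
 away from zero, uniformly for small $p$.

 Fix $\Lambda\ge1$ with $e^{-1/\sqrt\Lambda}-e^{-\sqrt\Lambda/2}>2\delta$.
 A \emph{weight} is a probability density $w:(0,1)\to[1/2,1+\Lambda]$ that
 is slowly varying at $0$. Let $G_w$ be the image of $w(v)\,dv$ under $Q$,
 and let $F_w$ be the corresponding law of radii. The quantile function of
 $G_w$ is $Q\circ T^{-1}$, where $T(v)=\int_0^vw$. We have
 $T^{-1}\in\RV_0(1)$ and $T^{-1}(p)\asymp p$. Thus (\ref{erv}) and
 (\ref{rv}) show that $F_w\in[F]$. Under $F_w$ the density of $Y$ is
 $f_w/M_w$, where
 \[
  f_w(y)=s\int_0^1(Q(v)-y)_+^{s-1}w(v)\,dv\,,\qquad
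  M/2\le M_w\le(1+\Lambda)M\,.
 \]

 \emph{Step 2: the perturbation.} Fix $\eps\in(0,1]$. For all small $p$ we
 construct a function $\omega=\omega_{\eps,p}$, supported in an interval
 $[u_1,u_2]\subset(0,\infty)$ that does not depend on $p$, such that
 \begin{enumerate}
  \item[(i)] $-1/4\le\omega\le\Lambda$, $\omega\ge0$ on $(0,1]$, and
   $\omega=\Lambda$ on $[1/2,1]$;
  \item[(ii)] $|\omega(u)-\omega(u')|\le\eps$ whenever $1/2\le u/u'\le2$;
  \item[(iii)] $\int\omega(u)Q(pu)^j\,du=0$ for $j=0,\dots,r$.
 \end{enumerate}
 Let $\omega_1$ equal $\Lambda$ on $[1/2,1]$ and fall to zero on both
 sides, linearly in $\log_2u$ with slope $\eps/2$. For $K$ to the right of
 its support put
 \[
  \omega(u)=\omega_1(u)+\Pi\bigl(\tau_{Kp}(u/K)\bigr)\mathbf 1_{[K,2K]}(u)\,,
 \]
 where $\Pi$ is a polynomial of degree at most $r$. As $\tau_{Kp}(u/K)$ is
 an affine function of $Q(pu)$, condition (iii) is the linear system
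 \[
  \int_1^2\Pi(\tau_{Kp}(u))\,\tau_{Kp}(u)^j\,du
  =-\frac1K\int\omega_1(u)\,\tau_{Kp}(u/K)^j\,du\,,\quad j=0,\dots,r\,.
 \]
 As $p\downarrow0$, its matrix converges to the Gram matrix of
 $1,\tau,\dots,\tau^r$ on $[1,2]$, which is nonsingular and does not depend
 on $K$. The limits of the right-hand sides are $O(K^{-1}\log^rK)$. So for
 a large fixed $K$ and all small $p$, the system has a solution with
 $|\omega-\omega_1|\le\eps/4$. Then (i) and (ii) hold as well.

 \emph{Step 3: the likelihood ratio.} Let $w$ be a weight that equals $1$
 near $0$. For small $p$, so is $\tilde w=w+\omega(\cdot/p)$. In this step
 constants may depend on $\eps$ and $\Lambda$. With $h=h(p)$ and
 $y=Q(p)+hz$,
 \[
  \Delta(y):=f_{\tilde w}(y)-f_w(y)
  =sph^{s-1}\int_{u_1}^{u_2}(\tau_p(u)-z)_+^{s-1}\omega(u)\,du\,.
 \]
 The integral vanishes for $y\ge Q(u_2p)$. It is bounded for bounded $z$,
 because $\tau_p'\ge c$. For $z\to-\infty$, expand the kernel in powers of
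 $\tau_p(u)$ up to order $r$. By (iii), only a remainder of order
 $|z|^{s-r-2}$ is left. Hence
 \begin{equation}
  \label{Delta}
  |\Delta(y)|\le Cph^{s-1}(1+|z|)^{-2}\,.
 \end{equation}
 We claim that for $0<y\le Q(u_2p)$,
 \begin{equation}
  \label{flow}
  f_w(y)\ge cV(p)(1+|z|)^{-1/2}\,.
 \end{equation}
 If $r\ge2$, then $V$ is bounded, and the integral over $v\ge1/2$ gives
 $f_w(y)\ge c$. If $r=1$, then for $v\ge2u_2p$ we have $h\le Q(v)-\eta^2$,
 so that
 \[
  0<Q(v)-y\le\bigl(Q(v)-\eta^2\bigr)(1+|z|)\,.
 \]
 This gives $f_w(y)\ge\frac14V(2u_2p)(1+|z|)^{-1/2}$, and (\ref{flow})
 follows from the regular variation of $V$.

 By (\ref{Delta}) and (\ref{flow}), $\int\Delta^2/f_w\,dy\le CJ_F(p)$. The
 likelihood ratio of one observation is
 $(M_w/M_{\tilde w})(1+\Delta/f_w)$, so its variance under $F_w$ is at most
 $CJ_F(p)$. The likelihood ratio $L_m$ of $m$ observations thus satisfies
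 \begin{equation}
  \label{LR}
  \E_{F_w}L_m^2\le\exp\bigl(CmJ_F(p)\bigr)\,.
 \end{equation}

 \emph{Step 4: two alternatives.} Put $p_m=1/(N_m\sqrt\Lambda)$ and
 $t_m=\sqrt{Q(p_m)}$. Since $J_F$ is regularly varying, we can restrict $m$
 to a subsequence on which $mJ_F(p_m)$ is bounded, and on which it tends to
 $0$ under the second hypothesis. For a weight $w$ let
 \[
  B_m(w)=\bigl\{|\hat\Phi_m(t_m)-\Phi_{F_w,N_m}(t_m)|>\delta\bigr\}\,,\quad
  e_m(w)=\P_{F_w}(B_m(w))\,.
 \]
 Take $w$ and $\tilde w$ as in Step~3, with $p=p_m$. Then $F_w(t_m)=p_m$,
 while $F_{\tilde w}(t_m)\ge\Lambda p_m/2$ by (i). By the choice of
 $\Lambda$, for large $m$ at least one of $B_m(w)$ and $B_m(\tilde w)$
 always occurs. Hence $1-e_m(\tilde w)\le\P_{F_{\tilde w}}(B_m(w))$.

 By (\ref{LR}) and the Cauchy--Schwarz inequality, this probability is at
 most $Ce_m(w)^{1/2}$. To prove the first assertion we may assume that
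 $e_m(w)\to0$ for every weight $w$, and then $e_m(\tilde w)\to1$. Under the
 second hypothesis, (\ref{LR}) gives $\E_{F_w}(L_m-1)^2\to0$, and so
 $1-e_m(\tilde w)\le e_m(w)+o(1)$. In both situations, for fixed $w$ and
 $\eps$,
 \begin{equation}
  \label{half}
  \max\{e_m(w),e_m(\tilde w)\}\ge1/2-o(1)\,.
 \end{equation}

 \emph{Step 5: a single distribution.} Start with $w_0=1$ and $v_0=1$.
 Suppose that the weight $w_{i-1}$ equals $1$ on $(0,v_{i-1})$, and apply
 (\ref{half}) to it with $\eps=1/i$. We find $m_i\ge i$, so large that the
 perturbation is supported in $(0,v_{i-1}/2)$, and a choice
 $w_i\in\{w_{i-1},\tilde w_{i-1}\}$ with $e_{m_i}(w_i)\ge1/2-1/i$. Then
 choose
 \[
  0<v_i<\min\{v_{i-1}/2,\ p_{m_i},\ 1/(im_i)\}
 \]
 such that $w_i=1$ on $(0,v_i)$.

 Let $w=\lim w_i$. The supports of the perturbations are separated by
 factors greater than $2$. By (ii), $|w(v)-w(v')|\le1/i$ if $v,v'<v_i$ and
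 $1/2\le v/v'\le2$. Every perturbation has integral zero. Therefore $w$ is
 a weight, it agrees with $w_i$ on $[v_i,1)$, and
 $F_w(t_{m_i})=F_{w_i}(t_{m_i})$. Moreover,
 \[
  \int_0^\infty|f_w-f_{w_i}|\,dy\le\int_0^{v_i}Q^s\,|w-w_i|\,dv\le Cv_i\,,
 \]
 with $C$ independent of $i$. The laws of $m_i$ observations under $F_w$
 and $F_{w_i}$ thus differ by $O(1/i)$ in total variation. It follows that
 $\liminf_ie_{m_i}(w)\ge1/2$, and $\tilde F=F_w$ has the required
 property.
\end{proof}

The lower bound is attained by an estimator that needs no knowledge of $F$.

\begin{theorem}
 \label{th:upper}
 There is an estimator, depending only on $r$, $m$ and $N_m$, that is
 consistent at every $F\in\F$ with $mJ_F(1/N_m)\to\infty$.
\end{theorem}

\begin{proof}
 We locate a moderate quantile and then descend to the level $1/N_m$,
 halving the level at each step. Write $N=N_m$ and $p_i=2^i/N$. Let $L$ be
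 the least $i\ge0$ with $p_i\ge1/\log m$. Then $p_L\to0$.

 From the first $\lfloor m/2\rfloor$ observations compute the $\hat c_j$ in
 (\ref{Ghat}) with $b=m^{-1/(r+8)}$ and $U=[-1/b,1/b]$. Put
 $\hat M=1/\sum_{j\in I}\hat c_j$, and call the resulting function
 $\hat G_L$. For $i=L-1,\dots,0$ let
 $\hat Q_{i+1}(v)=\inf\{x:\,\hat G_{i+1}(x)\ge v\}$. Obtain $\hat G_i$ from
 a step with level $p_i$, the same $\hat M$, the frame
 \begin{equation}
  \label{frame}
  \bigl(\hat Q_{i+1}(p_i),\ \hat Q_{i+1}(2p_i)-\hat Q_{i+1}(p_i)\bigr)\,,
 \end{equation}
 and two unused blocks of $\nu_i=\lfloor2^{-i-3}m\rfloor$ observations.
 These steps need at most $m/2$ observations in all. Finally set
 \[
  G^\circ(x)=\min\Bigl\{1,\sup_{y\le x}\hat G_0(y)\Bigr\}\,,\qquad
  \hat\Phi_m(t)=1-\bigl(1-G^\circ(t^2)\bigr)^N\,.
 \]
 If any of these operations is undefined, put $\hat\Phi_m=1/2$.

 Let $F\in\F$ and $\lambda_m:=mJ_F(1/N)\to\infty$. Since $\chi^*$ is
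 bounded, the initial coefficients satisfy
 \[
  \E\sum_{j\in I}|\hat c_j-c_j/M|\le Cb^{-2-s}m^{-1/2}=Cb^2=o(p_L)\,.
 \]
 Also $G(1/b)-G(2b)\le\sum_{j\in I}c_j\le1$. Hence $\hat M\to M$ in
 probability. For large $m$ we have $h(p_L)\ge(\log m)^{-\gamma-1}$, so
 $b=o(h(p_L))$. By Lemma~\ref{lem:bias} and (\ref{split}), for every $K$,
 \begin{equation}
  \label{pilot}
  p_L^{-1}\sup_{x\le Q(Kp_L)}|\hat G_L(x)-G(x)|\to0
  \quad\text{in probability}\,.
 \end{equation}

 For $\eps_0\in(0,1/4)$, call $\hat G_i$ \emph{accurate} if
 $|\hat G_i-G|\le\eps_0p_i$ on $(-\infty,Q(2p_i)]$. If $\hat G_{i+1}$ is
 accurate, then
 \[
  Q(v-2\eps_0p_i)\le\hat Q_{i+1}(v)\le Q(v+2\eps_0p_i)\,,\quad
  v\in\{p_i,2p_i\}\,.
 \]
 By (\ref{erv}) we can fix $\eps_0$, depending only on $\gamma$, so that
 for large $m$ these inequalities make the frame (\ref{frame}) $p_i$-good
 for every $i<L$.

 Since $\theta\ge2$, we have $3J_F(p)\le J_F(2p)\le1$ for small $p$. For
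 large $m$ and all $i<L$ this gives
 $2^{-i-3}mJ_F(p_i)\ge(3/2)^i\lambda_m/8$. In particular $\nu_i\ge1$ and
 \[
  \nu_iJ_F(p_i)\ge(3/2)^i\lambda_m/16\,.
 \]
 Apply Lemma~\ref{lem:step} with $\eps=\eps_0$ and $K=2$ to each step,
 conditionally on the observations used before it. Together with
 (\ref{pilot}), this bounds the probability that some $\hat G_i$ is not
 accurate by
 \[
  o(1)+C\lambda_m^{-1/2}\sum_{i\ge0}(2/3)^{i/2}\to0\,.
 \]
 So if $L\ge1$, the last frame is $p_0$-good with probability tending to
 one, and Lemma~\ref{lem:step} applies to the last step with arbitrary
 $\eps$ and $K$. If $L=0$, we use (\ref{pilot}). In either case
 \[
  \zeta_m:=N\sup_{x\le Q(K/N)}|\hat G_0(x)-G(x)|\to0
  \quad\text{in probability}\,.
 \]
 Passing from $\hat G_0$ to $G^\circ$ does not increase this supremum.
 Hence $|\hat\Phi_m(t)-\Phi_{F,N}(t)|\le\zeta_m$ for $t^2\le Q(K/N)$. For
 larger $t$ both functions lie between $1-e^{-K}-\zeta_m$ and $1$. As $K$
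 is arbitrary, the estimator is consistent at $F$.
\end{proof}

By the last two theorems, an estimator consistent at all members of $[F]$
exists if and only if
\[
 mJ_F(1/N_m)\to\infty\,.
\]
For example, let $F$ be uniform on $[0,1]$ and $n=3$. For plane sections
$J_F(p)=p^2/\log(1/p)$, and the condition is $N_m^2\log N_m=o(m)$. For line
sections $J_F(p)\asymp p^4$, and the condition is $N_m=o(m^{1/4})$.

Let $\D(H,\eta)$ consist of the members of $\D(H)$ with lower endpoint
$\eta$. This set contains $[F]$ whenever it contains $F$. The index in
Lemma~\ref{lem:J} is given on it by
\[
 \frac1\theta=\begin{cases}
  \alpha/(2\alpha+2r-\beta)\,, & H=H_{2,\alpha}\,,\ \eta=0\,,\\
  \alpha/\max\{2\alpha+r-1,\ \alpha+r/2\}\,,
   & H=H_{2,\alpha}\,,\ \eta>0\,,\\
  1/2\,, & H=H_3\,,
 \end{cases}
\]
where $\beta=\min\{\alpha+r,2\}$ is the Weibull index of $F^{(r)}$ found in
\cite{KM}. Combining that lemma with the two theorems gives the following.

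\begin{corollary}
 \label{cor}
 Let $H$ be a Weibull or Gumbel law, $\eta\ge0$ and $N_m\to\infty$.
 \begin{enumerate}
  \item[\rm(a)] For every $r\ge1$, an estimator consistent throughout
   $\D(H,\eta)$ can exist only if $N_m=o(\sqrt m)$.
  \item[\rm(b)] For $r=1$ this condition is also sufficient if $H=H_3$, if
   $H=H_{2,\alpha}$ with $\alpha>1$, or if $H=H_{2,\alpha}$ with
   $\alpha>1/2$ and $\eta>0$.
  \item[\rm(c)] For every $r\ge1$ and $N_m=\lfloor m^\rho\rfloor$, such an
   estimator exists if $0<\rho<1/\theta$ and does not exist if
   $\rho>1/\theta$.
 \end{enumerate}
\end{corollary}

\begin{thebibliography}{99}

\bibitem{AF} K.~B. Athreya and J.~Fukuchi.
Confidence intervals for endpoints of a c.d.f.\ via bootstrap.
\emph{J. Statist. Plann. Inference}, 58:299--320, 1997.

\bibitem{DR} H.~Drees and R.-D. Reiss.
Tail behavior in Wicksell's corpuscle problem.
In J.~Galambos and I.~K\'atai, editors, \emph{Probability Theory and
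Applications}, pages 205--220. Kluwer, Dordrecht, 1992.

\bibitem{GT} A.~Goldenshluger and A.~Tsybakov.
Estimating the endpoint of a distribution in the presence of additive
observation errors.
\emph{Statist. Probab. Lett.}, 68:39--49, 2004.

\bibitem{GJ} P.~Groeneboom and G.~Jongbloed.
Isotonic estimation and rates of convergence in Wicksell's problem.
\emph{Ann. Statist.}, 23:1518--1542, 1995.

\bibitem{dHF} L.~de~Haan and A.~Ferreira.
\emph{Extreme Value Theory: An Introduction}. Springer, New York, 2006.

\bibitem{HS} P.~Hall and R.~L. Smith.
The kernel method for unfolding sphere size distributions.
\emph{J. Comput. Phys.}, 74:409--421, 1988.

\bibitem{HW} P.~Hall and A.~H. Welsh.
Best attainable rates of convergence for estimates of parameters of regular
variation.
\emph{Ann. Statist.}, 12:1079--1084, 1984.

\bibitem{Hl} D.~Hlubinka.
Stereology of extremes; size of spheroids.
\emph{Math. Bohem.}, 128:419--438, 2003.

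\bibitem{KM} S.~K\"otzer and I.~Molchanov.
On the domain of attraction for the lower tail in Wicksell's corpuscle
problem. arXiv:math/0607086, 2006.

\bibitem{Pa} Z.~Pawlas.
Local stereology of extremes.
\emph{Image Anal. Stereol.}, 31:99--108, 2012.

\bibitem{TS} R.~Takahashi and M.~Sibuya.
Prediction of the maximum size in Wicksell's corpuscle problem.
\emph{Ann. Inst. Statist. Math.}, 50:361--377, 1998.

\bibitem{W} S.~D. Wicksell.
The corpuscle problem: a mathematical study of a biometric problem.
\emph{Biometrika}, 17:84--99, 1925.

\end{thebibliography}

\end{document}
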